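# Weak closedness of KKM sets in nonsmooth vector optimization and Kalton's property (M)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existence proofs for weakly efficient solutions often apply Fan's KKM lemma, in the weak topology, to the sets $\{x\in K: h^0(x;y-x)\ge 0\}$, $y\in K$, where $h$ is a scalarized objective. We determine the separable reflexive Banach spaces in which these sets can all be weakly closed for a coercive problem. Let $h$ be Clarke regular, or merely nonpathological, and suppose that a sublevel set of $h$, at a noncritical level above the infimum, is bounded and interior to the convex set $K$. If the KKM sets are weakly closed, then the space has an equivalent norm with Kalton's property (M). No convexity of $h$ is needed. Conversely, every separable reflexive space with (M) carries a coercive convex $C^1$ function whose derivative is weakly sequentially continuous. In spaces of finite cotype, the same characterization holds for the vector variational inequality of finitely many $C^1$ objectives. In particular, no problem of these kinds on $L^q$ or $W^{m,q}$, $1<q<\infty$, $q\ne2$, has weakly closed KKM sets.

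*Keywords:* Vector optimization; Nonsmooth analysis; Variational inequalities; KKM lemma; Ky Fan hemicontinuity; Property (M)

## 1. Introduction

Variational inequalities are a standard route to existence theorems in optimization, and Giannessi [9] opened this route for vector problems. The usual tool is Fan's lemma [8], applied to the sets of points that pass the inequality against one test point. In infinite dimensions compactness comes from the weak topology, so these sets must be weakly closed.

Chen and Craven [6] used variational-like inequalities to obtain weakly efficient solutions of differentiable nonconvex problems. Santos, Rojas-Medar, Ruiz-Garzón and Rufián-Lizana [16] treated nonsmooth problems on an arbitrary reflexive space. They show that their KKM sets are norm closed, and deduce weak closedness from a convexity assertion that is not justified (see Remark 15). Other authors assume weak closedness, usually through *Ky Fan hemicontinuity* of the operator $A$: the function $x\mapsto\langle Ax,y-x\rangle$ is weakly sequentially upper semicontinuous for each $y$ (see [12]). Steck [17] showed by an example that this is strictly stronger than Brezis pseudomonotonicity.

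A related hypothesis is weak sequential continuity of a gradient. It was used by Browder [4] for duality mappings, and it appears in the theory of Bregman methods [5]. It holds for a duality mapping of $\ell_q$, while Opial [14] showed that it fails for those of $L^q$, $q\neq 2$. A weakly continuous duality mapping yields a splitting identity for the norm [11]. That identity implies property (M), which Kalton [10] introduced to study $M$-ideals of compact operators.

These results concern particular operators. We ask in which spaces *any* coercive problem has weakly closed KKM sets. Let $X$ be a separable reflexive Banach space, and let $K\subset X$ be closed and convex with nonempty interior. We study two problems, always with the classical kernel $\eta(y,x)=y-x$.

1. A problem with values in a Banach space $Y$ ordered by a cone $P$:
$$\text{Minimize } f(x)\quad\text{subject to } x\in K. \tag{P1}$$
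The KKM map of [16] is built from the sets
$$F(y,\omega)=\{x\in K:(\omega\circ f)^0(x;y-x)\ge0\},\qquad y\in K,\ \omega\in P^*\setminus\{0\}.$$

2. A problem with finitely many $C^1$ objectives:
$$\text{Minimize } (f_1(x),\dots,f_p(x))\quad\text{subject to } x\in K. \tag{P2}$$
Here we use the larger sets $\{x\in K: f'(x)(y-x)\notin-\operatorname{int}\mathbb R^p_+\}$, whose intersection is the solution set of the weak vector variational inequality.

Our coercivity condition, called confinement, asks for one bounded sublevel set inside $\operatorname{int}K$, at a noncritical level above the infimum. For (P1), we prove that a confining nonpathological scalarization with weakly closed sets $F(y,\omega)$ exists if and only if $X$ can be renormed to have (M). This is also equivalent to the existence of a coercive convex $C^1$ function with weakly sequentially continuous derivative (Theorem 13). For confining problems (P2) we obtain the same answer when $X$ has finite cotype (Theorem 17). Thus the failure found by Opial cannot be repaired by changing the norm of $L^q$, or by replacing the norm with any coercive $C^1$ function, convex or not.

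Section 2 contains definitions and quoted results. Sections 3 and 4 treat (P1) and (P2), and Section 5 discusses the scope of the results.

## 2. Preliminaries

Throughout, $X$ is an infinite-dimensional separable reflexive real Banach space and $K$ is as above. We write $B_r$ for the closed ball of radius $r$ about $0$, and $\rightharpoonup$ for weak convergence. Each $B_r$ is compact and metrizable in the weak topology. The cone $P\ne Y$ is convex with nonempty interior, and $P^*$ is its dual cone. On $\mathbb R^p$ we use the norm $|v|=\sum_i|v_i|$.

For a locally Lipschitz $h:X\to\mathbb R$, the Clarke derivative is
$$h^0(x;v)=\limsup_{x'\to x,\ t\downarrow0}\frac{h(x'+tv)-h(x')}{t}.$$
It is sublinear in $v$, upper semicontinuous in $(x,v)$, and bounded by $L\|v\|$ if $L$ is a Lipschitz constant near $x$ [7]. A *curve* will mean a Lipschitz map from $[0,1]$ into a finite-dimensional subspace of $X$. Along any curve, $(h\circ\gamma)'\le h^0(\gamma;\gamma')$ almost everywhere.

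**Definition 1** (cf. Valadier [19]). A locally Lipschitz function $h$ is *nonpathological* if $(h\circ\gamma)'=h^0(\gamma;\gamma')$ almost everywhere, for every curve $\gamma$.

Clarke regular functions are nonpathological. They include the continuous convex functions and the $C^1$ functions.

For a locally Lipschitz $f=(f_1,\dots,f_p):X\to\mathbb R^p$, put
$$G_f(y)=\{x\in K:\max_i f_i^0(x;y-x)\ge0\}.$$
These are the sets attached to (P2), and in (P1) we have $F(y,\omega)=G_{\omega\circ f}(y)$. The condition under study is

**(W)** $G_f(y)$ is weakly sequentially closed for every $y\in K$.

Weak closedness implies (W), and the two agree when $K$ is bounded.

A point $x$ is *noncritical* for $f$ if some $e\in X$ satisfies $f_i^0(x;e)<0$ for all $i$. After scaling $e$, we then have $f_i^0(\cdot\,;e)\le-1$ near $x$. We call $x$ a *Kadec point* of $f$ if there is $\rho>0$ such that
$$u_n\in B_\rho,\quad u_n\rightharpoonup0,\quad f(x+u_n)\to f(x)\quad\Longrightarrow\quad\|u_n\|\to0 .$$

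**Definition 2.** Let $h=\max_if_i$. The map $f$ is *confining* on $K$ if there is $s>\inf_Kh$ such that:

1. the set $S=\{x\in K:h(x)\le s\}$ is bounded and contained in $\operatorname{int}K$;
2. every $x\in K$ with $h(x)=s$ is noncritical for $f$.

The second requirement is waived when $p=1$ and $f$ is $C^1$.

For a scalar invex function the second requirement is automatic, since its critical points are global minimizers. Hence a scalar function that is coercive (tends to $+\infty$ with $\|x\|$), and is invex or $C^1$, is confining on $X$.

**Definition 3** [10]. A norm has *property (M)* if
$$\limsup_n\|x+u_n\|=\limsup_n\|y+u_n\|\qquad\text{whenever }\|x\|=\|y\|\text{ and }u_n\rightharpoonup0.$$

By convexity, the inequality $\le$ then holds whenever $\|x\|\le\|y\|$. Hilbert spaces and $\ell_q$ have (M). Reflexive Orlicz sequence spaces [10] and the Kalton–Peck space [1] have it after renorming.

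A minimum is *strong* if every minimizing sequence converges to it in norm. We use the following standard facts about reflexive spaces.

**Proposition 4** [15,18].

1. *If $S\subset X$ is nonempty, closed and bounded, and $h:S\to\mathbb R$ is continuous and bounded below, then $h-\xi$ has a strong minimum on $S$ for some $\xi\in X^*$ of arbitrarily small norm.*
2. *A continuous convex function on $X$ or $X^*$ is Fréchet differentiable at some point. If it is Fréchet differentiable everywhere, it is $C^1$.*
3. *If a continuous convex function $\Theta$ on $X^*$ is Fréchet differentiable at $\xi$, then $\Theta^*-\xi$ has a strong minimum on $X$, where $\Theta^*$ is the Fenchel conjugate.*

Confinement enters the proofs only through the next lemma.

**Lemma 5.** *A confining map has a noncritical Kadec point in $\operatorname{int}K$.*

**Proof.** Suppose that both requirements of Definition 2 hold. By Proposition 4, some linear functional has a strong minimum on $S$, at a point $x_0$. This point is not interior to $S$, so $h(x_0)=s$ and $x_0$ is noncritical. Choose $e$ and $\rho$ such that $x_0+B_{2\rho}\subset K$ and $f_i^0(\cdot\,;e)\le-1$ on this ball.

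Let $u_n\rightharpoonup0$ in $B_\rho$, with $f(x_0+u_n)\to f(x_0)$. Then $t_n=|h(x_0+u_n)-s|\to0$, and $x_0+u_n+t_ne\in S$ for large $n$. These points form a minimizing sequence for the functional, so $\|u_n\|\to0$.

Now suppose that $p=1$ and $f$ is $C^1$. Apply Proposition 4 to $\exp f-\xi_0$, with $\xi_0\ne0$ small. We get a small $\xi\neq0$ such that $\exp f-\xi$ has a strong minimum on $S$, at a point $x_0$. Since $\inf_Kf<s$, we have $f(x_0)<s$ if $\xi$ is small enough. Thus $x_0\in\operatorname{int}S$. It is a Kadec point because the minimum is strong, and it is noncritical because $\exp(f(x_0))f'(x_0)=\xi$. □

## 3. The problem (P1)

The preliminary lemmas of this section are stated for $f:X\to\mathbb R^p$, so that they also serve in Section 4. For (P1) they are applied with $p=1$ to a scalarization.

The first lemma says that, under (W), a weakly null perturbation can be carried along a descent curve at the price of shrinking it.

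**Lemma 6.** *Assume (W). Let $U\subset K$ be open and convex, with $f$ Lipschitz on $U$, and let $R>0$. Let $\gamma$ be a curve of noncritical points of $U$ such that, for almost every $t$,*
$$\gamma(t)+R\gamma'(t)\in\operatorname{int}K,\qquad f_i^0(\gamma(t);\gamma'(t))\le0\quad(i=1,\dots,p). \tag{1}$$
*If $u_n\rightharpoonup0$ and $\gamma(t)+u_n\in U$ for all $t$ and $n$, then for each $i$*
$$\limsup_n\big[f_i(\gamma(1)+\exp(-1/R)u_n)-f_i(\gamma(0)+u_n)\big]\le0. \tag{2}$$

**Proof.** Let $L$ be the Lipschitz constant, and put $\gamma_n(t)=\gamma(t)+\exp(-t/R)u_n\in U$. Fix $t$ satisfying (1), and choose $e$ with $f_i^0(\gamma(t);e)<0$ for all $i$. For small $\varepsilon>0$, the point
$$y=\gamma(t)+R(\gamma'(t)+\varepsilon e)$$
lies in $K$, and $\gamma(t)\notin G_f(y)$. By (W), $\gamma_n(t)\notin G_f(y)$ for large $n$. Since $y-\gamma_n(t)=R(\gamma_n'(t)+\varepsilon e)$, this gives
$$f_i^0(\gamma_n(t);\gamma_n'(t))\le\varepsilon L\|e\|\qquad\text{for large }n.$$
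Hence $\limsup_n(f_i\circ\gamma_n)'(t)\le0$ almost everywhere. These derivatives are uniformly bounded, so Fatou's lemma gives (2). □

Taking $\gamma$ constant and letting $R\to0$, we obtain
$$f_i(x)\le\liminf_nf_i(x+u_n) \tag{3}$$
whenever $x\in U$ is noncritical, $x+u_n\in U$ and $u_n\rightharpoonup0$.

When the objective is the norm itself, Lemma 6 gives an isometric result.

**Theorem 7.** *The function $f=\|\cdot\|$ satisfies (W) on $K=X$ if and only if the norm has property (M).*

**Proof.** Assume (W), and let $\|x\|=\|y\|>0$. Join $x$ to $y$ by a curve on the sphere. Lemma 6 applies for every $R$. Letting $R\to\infty$ and using the symmetry between $x$ and $y$, we get (M).

Assume (M). Suppose that $x_n=x+u_n\in G_f(y)$, $u_n\rightharpoonup0$ and $x\notin G_f(y)$. For some $t\in(0,1)$, the point $x'=x+t(y-x)$ satisfies $\|x'\|<\|x\|$. Choose $\lambda\in[1-t,1)$ with $\|x'\|\le\lambda\|x\|$. We may assume that $\|x_n\|\to\ell\ge\|x\|>0$. Since $x_n\in G_f(y)$, convexity gives $\|x_n\|\le\|x_n+t(y-x_n)\|=\|x'+(1-t)u_n\|$. Therefore
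$$\ell\le\limsup_n\|\lambda x+(1-t)u_n\|\le(\lambda-1+t)\|x\|+(1-t)\ell\le\lambda\ell,$$
a contradiction. □

For a general objective we get only a local form of (M), with constants. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

**Definition 8.** A *profile* on $X$ is a Lipschitz function $g:B_{2\rho}\to\mathbb R$, where $\rho>0$ and $g(0)=0$, with the two properties below. For $z\in B_\rho$ and a weakly null sequence $u=(u_n)$ in $B_\rho$, write
$$\delta(z;u)=\lim_{\mathcal U}g(z+u_n)-g(z).$$

- **(H1)** There is $C\ge1$ such that $0\le\delta(z;u/2)\le C\,\delta(z';u)$ for all $z,z'\in B_\rho$ and all such $u$.
- **(H2)** If $u_n\rightharpoonup0$ in $B_\rho$ and $g(u_n)\to0$, then $\|u_n\|\to0$.

**Lemma 9.** *Assume (W), and let $x_0\in\operatorname{int}K$ be a noncritical Kadec point of $f$. Suppose that either*

(i) *$p=1$ and $f$ is nonpathological, or*

(ii) *$f$ is $C^1$ and $f'$ has constant rank near $x_0$.*

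*Then $X$ has a profile.*

**Proof.** Let $U$ be the open ball of radius $\sigma$ about $x_0$. Take $\sigma$ so small that $x_0+B_{2\sigma}\subset K$, that $f$ is $L$-Lipschitz on $U$, and that $f_i^0(\cdot\,;e)\le-1$ on $U$ for some $e$ and all $i$.

We shall construct, near $0$, a Lipschitz map $\psi$ into a finite-dimensional subspace and a Lipschitz real function $g$. Both will vanish at $0$, and the point $x(z)=x_0+z+\psi(z)$ will satisfy $f(x(z))=f(x_0)$. For small $z$ and a small weakly null sequence $u$, put
$$\Delta_n=f(x(z)+u_n)-f(x_0),\qquad\Delta(z;u)=\lim_{\mathcal U}\Delta_n .$$
By (3), $\Delta(z;u)\in\mathbb R^p_+$. We shall also arrange that, for a constant $c\geq 1$,
$$c^{-1}|\Delta(z;u)|\le\delta(z;u)\le c\,|\Delta(z;u)|. \tag{4}$$
Note that $x(z+u_n)=x(z)+u_n+d_n$, where $d_n=\psi(z+u_n)-\psi(z)$.

In case (i), $f$ decreases in the direction $e$, within $U$, at a rate between $1$ and $L\|e\|$. So for small $z$ there is a unique small number $g(z)$ with $f(x_0+z+g(z)e)=f(x_0)$, and $g$ is $L$-Lipschitz. Put $\psi(z)=g(z)e$. Then $\Delta_n=\theta_n(g(z+u_n)-g(z))$ with $1\le\theta_n\le L\|e\|$, which gives (4).

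In case (ii), let $A=f'(x_0)$ have rank $k$ and components $A_i$, and let $E$ be a complement of $\ker A$. We may assume that $A_1,\dots,A_k$ are independent. The implicit function theorem gives a $C^1$ map $\psi$ into $E$ with $f_i(x(z))=f_i(x_0)$ for $i\le k$. Near $x_0$, each remaining $f_j'$ is a linear combination of $f_1',\dots,f_k'$, so $f_j(x(z))$ is constant too. Put $g=-\sum_{i=1}^pA_i\psi$.

Since $A$ is injective on $E$, we can shrink $U$ so that
$$|f(x+d)-f(x)-Ad|\le\tfrac14|Ad|\qquad(x,\,x+d\in U,\ d\in E).$$
Then $|\Delta_n+Ad_n|\le\frac14|Ad_n|\le\frac13|\Delta_n|$. Summing the coordinates and using $\Delta(z;u)\in\mathbb R^p_+$ gives (4) with $c=3/2$.

Now take $\rho$ small and $z,z'\in B_\rho$. The curve $\gamma(t)=x((1-t)z'+tz)$ has speed less than $\sigma/2$, and $\gamma(t)+B_\rho\subset U$. The functions $f_i$ are nonpathological and constant along $\gamma$. Thus (1) holds with $R=1/\log2<2$, and Lemma 6 yields $\Delta(z;u/2)\le\Delta(z';u)$ in each coordinate. Together with (4), this proves (H1).

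Finally, let $u_n\rightharpoonup 0$ in $B_\rho$ with $g(u_n)\to0$. Applying (4) to all subsequences gives $f(x_0+u_n)\to f(x_0)$. Since $x_0$ is a Kadec point, (H2) follows. □

The next lemma turns a profile into a description of the whole space. It is in the spirit of the skipped blocking decompositions of [13], but needs no basis.

Suppose that finite sets $D_k\subset X$ and weights $a_k:D_k\to(0,\frac12]$ are given for $k\ge1$. A *word* is a finite, possibly empty, family $w=(d_k)_{k\in I}$ with $d_k\in D_k$. Its *sum* and its *cost* are
$$s(w)=\sum_{k\in I}d_k,\qquad a(w)=\sum_{k\in I}a_k(d_k).$$

**Lemma 10.** *If $X$ has a profile, there are nonempty finite sets $D_k$, weights $a_k$ and constants $r,C_0>0$ with the following properties.*

- **(A1)** *$\sum_k\max_{d\in D_k}|\xi(d)|<\infty$ for all $\xi$ in a dense subspace $Z$ of $X^*$.*
- **(A2)** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that $\|s(w)\|\le\varepsilon+C_\varepsilon a(w)$ for every word $w$.*
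- **(A3)** *Each $x\in B_r$ is the sum of a weakly convergent series $\sum_kd_k$, with $d_k\in D_k$ and $\sum_ka_k(d_k)\le C_0$.*

**Proof.** For $z\in B_\rho$ and $\varepsilon>0$, the following inequalities hold for all $u\in B_\rho$ in some weak neighbourhood of $0$:
$$|g(u/2)|\le C\,[g(z+u)-g(z)]+\varepsilon, \tag{5}$$
$$|g(z+u/4)-g(z)|\le C\,|g(u/2)|+\varepsilon. \tag{6}$$
Otherwise a weakly null sequence would contradict (H1).

All neighbourhoods below are weakly open, convex and symmetric neighbourhoods of $0$. Let $r=\rho/2$, and let $(\xi_j)$ be dense in $X^*$. We construct finite sets $T_k\subset B_r$ and neighbourhoods $V_k(y)$, starting from $T_0=\{0\}$ and $V_0(0)=X$.

At stage $k\ge1$, the sets $D_1,\dots,D_{k-1}$ are known. Choose a neighbourhood $W_k$ such that:

- $W_k\subset V_{k-1}(y)$ for all $y\in T_{k-1}$;
- $|\xi_j|\le2^{-k}$ on $W_k$ for $j\le k$;
- (6) holds with $\varepsilon=2^{-k}$ for $u\in W_k\cap B_\rho$ and for each of the finitely many $z\in B_\rho$ of the form $s(w)/4$, where $w$ has all its indices below $k$.

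For each $y\in B_r$, choose $V_k(y)\subset W_k$ so that (5) holds on $V_k(y)\cap B_\rho$ with $z=y$ and $\varepsilon=2^{-k}$. By weak compactness, there is a finite $T_k\subset B_r$ such that the sets $y+\frac12V_k(y)$, $y\in T_k$, cover $B_r$. Define
$$D_k=\{y'-y:\ y\in T_{k-1},\ y'\in T_k,\ y'-y\in V_{k-1}(y)\}.$$
Then $D_k\subset B_\rho$ and $D_{k+1}\subset W_k$. This gives (A1) with $Z=\operatorname{span}\{\xi_j\}$. Set
$$a_k(d)=\kappa\big(|g(d/2)|+2^{-k}\big),$$
with $\kappa>0$ so small that all weights are at most $\frac12$.

To prove (A3), let $x\in B_r$ and choose $y_k\in T_k$ with $x-y_k\in\frac12V_k(y_k)$. Then $y_k\rightharpoonup x$, and
$$d_k:=y_k-y_{k-1}\in\tfrac12V_{k-1}(y_{k-1})+\tfrac12W_k\subset V_{k-1}(y_{k-1}).$$
So $d_k\in D_k$. For $k\ge2$, (5) gives $|g(d_k/2)|\le C[g(y_k)-g(y_{k-1})]+2^{1-k}$. The sum telescopes and $g$ is bounded, so (A3) follows.

For (A2), we first show that $a(w_n)\to0$ implies $\|s(w_n)\|\to0$. By splitting each word in two, we may assume that the indices of $w_n$ all have the same parity. Suppose that $\|s(w_n)\|>\tau$ for all $n$, where $0<\tau\le\rho$. The least index of $w_n$ tends to infinity, because $a_k\ge\kappa2^{-k}$.

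Let $w_n'$ be the shortest initial subword of $w_n$ with $\|s(w_n')\|>\tau$. All its initial sums lie in $B_{2\rho}$. For fixed $j$ and large $n$ we have $|\xi_j(s(w_n'))|\le2a(w_n)/\kappa$, so $s(w_n')\rightharpoonup0$. A letter of index $k$ belongs to $W_{k-1}$ and is preceded only by indices at most $k-2$. We may therefore apply (6) letter by letter, which gives
$$|g(s(w_n')/4)|\le2C\,a(w_n)/\kappa\to0 .$$
This contradicts (H2).

Consequently, given $\varepsilon>0$, there is $\beta>0$ such that $a(w)\le\beta$ implies $\|s(w)\|\le\varepsilon$. An arbitrary word splits into single letters of cost greater than $\beta/2$, subwords of cost in $(\beta/2,\beta]$, and at most one further subword of cost at most $\beta$. Hence (A2) holds with $C_\varepsilon=2\max(\rho,\varepsilon)/\beta$. □

Splitting a word according to the sign of $\xi(d_k)$, we deduce from (A2) that
$$\sum_{k\in I}|\xi(d_k)|\le\|\xi\|\,\big(2\varepsilon+C_\varepsilon a(w)\big)\qquad(\xi\in X^*). \tag{7}$$

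The renorming below adapts Kalton's iterated norms on Orlicz sequence spaces. The passage from $X^*$ to $X$ at the end of the proof is also due to him [10].

**Lemma 11.** *If (A1)–(A3) hold, then $X$ has an equivalent norm with property (M).*

**Proof.** For a word $w=(d_k)_{k\in I}$, put $\pi_k=\prod_{l\in I,\,l>k}(1-a_l(d_l))$. Define
$$N(\xi)=\sup_w\sum_{k\in I}\pi_k|\xi(d_k)|\qquad(\xi\in X^*).$$
For $0<t<1$, the letters with $\pi_k>t$ form a final subword of cost at most $\frac12+\log(1/t)$. Applying (7) to this subword and integrating in $t$ bounds $N$ by a multiple of the dual norm. Since $1-a\ge\exp(-2a)$ on $[0,\frac12]$, (A3) gives $N(\xi)\ge r\exp(-2C_0)\|\xi\|$. So $N$ is an equivalent norm on $X^*$.

Let $N_m$ be the same supremum over words with indices at most $m$. It is weakly continuous, and $N_m\uparrow N$. Moreover,
$$N(\xi)=\sup_{w}\Big[N_m(\xi)\prod_{k\in I}(1-a_k(d_k))+\sum_{k\in I}\pi_k|\xi(d_k)|\Big],$$
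where $w$ now runs over words with indices greater than $m$. For $\xi,\xi'\in Z$ and $\zeta_n\rightharpoonup0$ in $X^*$, it follows that
$$\limsup_n|N(\xi+\zeta_n)-N(\xi'+\zeta_n)|\le|N_m(\xi)-N_m(\xi')|+\sum_{k>m}\max_{d\in D_k}|(\xi-\xi')(d)| .$$
Letting $m\to\infty$ bounds the left side by $|N(\xi)-N(\xi')|$. By density, this bound holds for all $\xi,\xi'\in X^*$.

Give $X$ the norm $\|\cdot\|_N$ whose dual is $N$. Let $\|x\|_N=\|y\|_N$ and $u_n\rightharpoonup0$. Choose $\xi_n$ with $N(\xi_n)=1$ and $\xi_n(x+u_n)=\|x+u_n\|_N$. Pass to a subsequence along which these norms tend to their upper limit and $\xi_n\rightharpoonup\xi$. Choose $\xi'$ with $N(\xi')=N(\xi)$ and $\xi'(y)=N(\xi)\|y\|_N\ge\xi(x)$. Then $N(\xi'+\xi_n-\xi)\to1$, and
$$(\xi'+\xi_n-\xi)(y+u_n)=\xi'(y)+\xi_n(u_n)+o(1)\ge\|x+u_n\|_N+o(1).$$
By symmetry, (M) follows. □

**Lemma 12.** *If (A1)–(A3) hold, there is a convex $C^1$ function $\Phi:X\to[0,\infty)$, bounded on bounded sets, such that:*

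1. *$\Phi(0)=0$ and $\Phi(x)\ge\|x\|-2$;*
2. *$x_n\rightharpoonup x$ implies $\Phi'(x_n)\rightharpoonup\Phi'(x)$;*
3. *every point is a Kadec point of $\Phi$.*

**Proof.** On $X^*$ define the convex function
$$\Psi(\xi)=\sum_k\max_{d\in D_k}\big(|\xi(d)|-a_k(d)\big)^+ .$$
By (7), $\Psi(\xi)\le2\varepsilon\|\xi\|$ whenever $C_\varepsilon\|\xi\|\le1$. By (A1), $\Psi$ is finite on $Z$. Every functional is the midpoint of an element of $Z$ and a small functional, so $\Psi$ is finite everywhere. By (A3), $\Psi(\xi)\ge r\|\xi\|-C_0$.

Choose $t_j>0$ such that $\Psi(t_j\xi)\le2^{-j}t_j$ for $\|\xi\|\le j$. Let $(z_j)$ be dense in the unit sphere of $X$, and put
$$\Theta(\xi)=\sum_{j\ge1}\big(t_j^{-1}\Psi(t_j\xi)+2^{-j}\xi(z_j)^2\big).$$
This function is finite, lower semicontinuous and strictly convex, hence continuous. It is nonnegative, vanishes at $0$, and is at most $2$ on the unit ball. Also, $\Theta(\xi)/\|\xi\|\to\infty$ as $\|\xi\|\to\infty$.

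Therefore $\Phi=\Theta^*$ is nonnegative, bounded on bounded sets, and satisfies assertion 1. By strict convexity of $\Theta$, it is Gâteaux differentiable. Its derivative is bounded on bounded sets, and $\xi=\Phi'(x)$ is equivalent to $x\in\partial\Theta(\xi)$.

*Weak continuity.* It suffices to show that $x_n\in\partial\Theta(\xi_n)$, $x_n\rightharpoonup x$ and $\xi_n\rightharpoonup\xi$ imply $x\in\partial\Theta(\xi)$. We use a convexity device from Brezis and Lieb [3]. The function $\Theta$ is an everywhere convergent series of nonnegative, convex, weakly continuous functions. Write $\Theta=H_m+Q_m$, where $H_m$ is the sum of the first $m$ terms.

Fix $\zeta\in X^*$ and $t\in(0,1)$, and put $\zeta_n=(1-t)\xi_n+t(\xi+\zeta/t)$. Then $\zeta_n\rightharpoonup\xi+\zeta$. Since $Q_m$ is convex and nonnegative,
$$\langle\zeta+t(\xi-\xi_n),x_n\rangle\le\Theta(\zeta_n)-\Theta(\xi_n)\le H_m(\zeta_n)-H_m(\xi_n)+tQ_m(\xi+\zeta/t).$$
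Let $n\to\infty$, then $m\to\infty$, and finally $t\to0$. We obtain $\langle\zeta,x\rangle\le\Theta(\xi+\zeta)-\Theta(\xi)$, which proves assertion 2.

By dominated convergence, whenever $u_n\rightharpoonup0$,
$$\Phi(x+u_n)-\Phi(u_n)=\int_0^1\langle\Phi'(u_n+tx),x\rangle\,dt\longrightarrow\Phi(x). \tag{8}$$

*Smoothness.* Let $x_0$ be a point of Fréchet differentiability of $\Phi$. Take any $x$, any $s_n\downarrow0$, and unit vectors $v_n\rightharpoonup v$. For fixed $t>0$, convexity and (8) give
$$\limsup_n\frac{\Phi(x+s_nv_n)-\Phi(x)}{s_n}\le\frac{\Phi(x+tv)-\Phi(x)}t+\limsup_n\frac{\Phi(x_0+t(v_n-v))-\Phi(x_0)}t .$$
As $t\to0$, the right side tends to $\langle\Phi'(x),v\rangle=\lim_n\langle\Phi'(x),v_n\rangle$. By convexity and weak sequential compactness of the ball, $\Phi$ is Fréchet differentiable at $x$. Hence it is $C^1$.

*Kadec points.* By Proposition 4, some $\Phi-\xi$ has a strong minimum, at a point $x_1$. Let $u_n\rightharpoonup0$ and $\Phi(x+u_n)\to\Phi(x)$. By (8), $\Phi(x_1+u_n)\to\Phi(x_1)$. So $(x_1+u_n)$ is a minimizing sequence, and $\|u_n\|\to0$. □

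Suppose that $h$ is convex and $C^1$, with weakly sequentially continuous derivative. If $x_n\rightharpoonup x$, monotonicity gives
$$\langle h'(x_n),y-x_n\rangle\le\langle h'(x_n),y-x\rangle-\langle h'(x),x_n-x\rangle\longrightarrow\langle h'(x),y-x\rangle. \tag{9}$$
Thus $h'$ is Ky Fan hemicontinuous, and $h$ satisfies (W) on every $K$. We can now prove the main result.

**Theorem 13.** *For a separable reflexive Banach space $X$, the following are equivalent.*

(a) *$X$ has an equivalent norm with property (M).*

(b) *There is a coercive convex $C^1$ function on $X$ whose derivative is weak-to-weak sequentially continuous.*

(c) *There are a closed convex set $K$ and a nonpathological function $h$, confining on $K$, such that $\{x\in K:h^0(x;y-x)\ge0\}$ is weakly sequentially closed for every $y\in K$.*

*In particular, (a) is necessary for a problem (P1) to have even one nonpathological confining scalarization $\omega\circ f$ whose sets $F(y,\omega)$, $y\in K$, are weakly closed.*

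*Conversely, assume (a). Then every bounded linear $T:X\to Y$ has a $P$-convex $C^1$ perturbation $f=T+\Phi(\cdot)\,b$, with $b\in\operatorname{int}P$, such that on $K=B_7$ all the scalarizations are confining and all the sets $F(y,\omega)$ are weakly closed.*

**Proof.** A norm is nonpathological and confining on $X$, so Theorem 7 gives (a)⇒(c). Inequality (9) gives (b)⇒(c). If (c) holds, Lemmas 5 and 9 provide a profile. Lemmas 10, 11 and 12 then give (a) and (b).

For the last assertion, take $\Phi$ from Lemma 12. Choose $b$ so that the ball of radius $2\|T\|+1$ about $b$ lies in $P$. For $\omega\in P^*\setminus\{0\}$ we have $\omega(b)\ge(2\|T\|+1)\|\omega\|$. The convex function $(\omega\circ f)/\omega(b)$ therefore vanishes at $0$ and is at least $\|x\|/2-2$. Its sublevel set at height $1$ lies in $B_6$, so it is confining on $B_7$. The sets $F(y,\omega)$ are bounded, and they are weakly closed by (9). □

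**Corollary 14.** *Let $1<q<\infty$, $q\ne2$, and suppose that $X$ contains an isomorphic copy of $\ell_q(\ell_2)$. Then no nonpathological function that is confining on $K$ satisfies (W). In particular, no coercive $C^1$ function on $X$ has a Ky Fan hemicontinuous derivative. This applies to $L^q(\Omega)$, $W^{m,q}(\Omega)$ and $W_0^{m,q}(\Omega)$, for every nonempty open set $\Omega\subset\mathbb R^N$.*

**Proof.** The obstruction to (M) in these spaces goes back to [10]; we give a short argument. If (c) held, the proof of Theorem 13 would provide $\Phi$ as in Lemma 12. Let $e_{ij}$ be the $j$th unit vector of the $i$th copy of $\ell_2$. Fix $n$ and $t>0$, and put
$$\alpha=\lim_{i,\mathcal U}\lim_{j,\mathcal U}\Phi(te_{ij}).$$
Each row is weakly null, and so is any sequence taken from distinct rows. By repeated use of (8), we find a sum $v$ of $n$ distinct vectors $te_{ij}$ from one row, and a sum $v'$ from $n$ distinct rows, with
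$$|\Phi(v)-n\alpha|<1,\qquad|\Phi(v')-n\alpha|<1 .$$
Their norms in $\ell_q(\ell_2)$ are $tn^{1/2}$ and $tn^{1/q}$. Choose $t$ so that the smaller equals $1$, and let $n\to\infty$. One value of $\Phi$ stays bounded and the other tends to infinity, a contradiction.

By Khintchine's inequality, $L^q$ contains $\ell_q(\ell_2)$. So does each of its closed subspaces of finite codimension, as one sees by intersecting with each row. In the Sobolev spaces, consider the functions $v(x_1)\chi(x_2,\dots,x_N)$ supported in a cube, where $\chi$ is a fixed nonzero test function and $v\in W_0^{m,q}$ of an interval. The map $v\mapsto v^{(m)}$ identifies them with a closed subspace of finite codimension in $L^q$. □

**Remark 15.**

(i) Take $X=L^q(0,1)$ with $1<q<\infty$, $q\ne2$, and let $K=B_1$, $Y=\mathbb R$ and $\eta(y,x)=y-x$. Every continuous convex $f$ that is confining on $K$ satisfies the hypotheses of [16, Theorem 9]. By Corollary 14, the weak closedness used in its proof fails for all these functions.

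The statement of that theorem is nevertheless true. It assumes that the set $\{y\in K:(\omega\circ f)^0(x;\eta(y,x))<0\}$ is convex. This set omits $x$, and by invexity it contains every $y\in K$ with $\omega(f(y))<\omega(f(x))$. So $\omega\circ f$ is quasiconvex. Being continuous, it attains its minimum on the weakly compact set $K$, and a minimizer is weakly efficient.

(ii) Confinement cannot be dropped from (c). If $(\xi_j)$ is dense in the unit sphere of $X^*$, the strictly convex function $\sum_j2^{-j}\xi_j(x)^2$ satisfies (W), whatever $X$ is.

(iii) The obstruction is specific to inequalities that come from optimization. On $\ell_q(\ell_2)$ with $q>2$, define
$$(Ax)_{ij}=x_{ij}\Big(\sum_{k\le j}x_{ik}^2\Big)^{(q-2)/2}.$$
Then $\|Ax\|\le\|x\|^{q-1}$, and comparison with an integral gives $\langle Ax,x\rangle\ge\frac2q\|x\|^q$. Each coordinate of $A$ is weakly continuous, and $\langle Ax,x\rangle$ is weakly sequentially lower semicontinuous by Fatou's lemma. So $A$ is a coercive Ky Fan hemicontinuous operator on a space covered by Corollary 14.

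## 4. The problem (P2)

For several objectives, $G_f(y)$ is the union of the sets $G_{f_i}(y)$. A union may be weakly closed when its members are not, so Theorem 13 does not apply directly. Lemma 9 requires a Kadec point near which $f'$ has constant rank, and the point supplied by Lemma 5 need not be one.

The next lemma removes this difficulty when $X$ has *finite cotype*, that is, when it does not contain the spaces $\ell_\infty^n$ uniformly. Uniformly convex spaces have finite cotype.

We use the theorem of Brunel and Sucheston (see [2]). Every weakly null sequence bounded away from $0$ has a subsequence $(u_m)$ for which the limits
$$\Big\|\sum_{j\le k}\lambda_je_j\Big\|:=\lim_{\substack{m_1<\dots<m_k\\ m_1\to\infty}}\Big\|\sum_{j\le k}\lambda_ju_{m_j}\Big\|$$
exist. They define an unconditional basic sequence $(e_j)$, called a spreading model.

**Lemma 16.** *Let $X$ have finite cotype, and let $f:X\to\mathbb R^p$ be $C^1$ and satisfy (W). Then the noncritical Kadec points of $f$ in $\operatorname{int}K$ form an open set.*

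**Proof.** Let $x_0$ be such a point. Choose $U,\sigma,L,e$ as in the proof of Lemma 9, with $\sigma$ so small that each function $f_i'(\cdot)e$ oscillates by at most $1/(2p)$ on $U$. Choose $\rho$ as in the definition of a Kadec point, with $(3+L\|e\|)\rho<\sigma/2$.

Call a weakly null sequence $(w_n)$ in $B_\rho$ *flat at $x$* if $f(x+w_n)\to f(x)$. By the Kadec property and a diagonal argument, there is $\tau>0$ such that
$$\liminf_n|f(x_0+w_n)-f(x_0)|\ge\tau$$
for every weakly null sequence with $\rho/2\le\|w_n\|\le\rho$. Fix $x$ with $\|x-x_0\|<\min(\rho,\tau/(2L))$. Then
$$\text{every sequence flat at }x\text{ satisfies }\|w_n\|<\rho/2\text{ for large }n. \tag{10}$$

*Claim.* If $(w_n)$ and $(u_m)$ are flat at $x$, and the indices $m(n)\ge n$ are large enough, then $(w_n+u_{m(n)}/2)$ is flat at $x$, apart from finitely many terms.

By Peano's theorem, there are $C^1$ functions $\alpha_n$ on $[0,1]$ such that
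$$\alpha_n(0)=0,\qquad\alpha_n'(t)=\sum_i\big(f_i'(\gamma_n(t))w_n\big)^+,\qquad\gamma_n(t)=x+tw_n+\alpha_n(t)e .$$
Here $0\le\alpha_n'\le L\rho$. So $\gamma_n(t)+B_\rho\subset U$, and $\gamma_n$ has speed less than $\sigma/2$. Since $f_i'(\cdot)e\le-1$, we have $f_i'(\gamma_n)\gamma_n'\le0$ for all $i$.

We show that $\alpha_n(1)\to0$. Fix $t>0$, and consider any subsequence along which $\alpha_n(t)\to\alpha$. Then $\gamma_n(t)\rightharpoonup x'=x+\alpha e$. For small $\varepsilon>0$ we have $x'\notin G_f(x'+\varepsilon e)$, so (W) gives
$$f_i'(\gamma_n(t))\big((\varepsilon+\alpha-\alpha_n(t))e-tw_n\big)<0\qquad\text{for large }n.$$
Letting $\varepsilon\to0$, we conclude that $\liminf_nf_i'(\gamma_n(t))w_n\ge0$. By dominated convergence, the integral of the negative part of $f_i'(\gamma_n)w_n$ tends to $0$.

On the other hand,
$$\begin{aligned}\int_0^1f_i'(\gamma_n)w_n\,dt={}&\big[f_i(x+w_n)-f_i(x)\big]\\&+\Big[f_i(\gamma_n(1))-f_i(x+w_n)-\int_0^1\alpha_n'\,f_i'(\gamma_n)e\,dt\Big].\end{aligned}$$
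The first bracket tends to $0$. The second is at most $\alpha_n(1)/(2p)$, by the oscillation bound. Summing over $i$ gives $\alpha_n(1)\le\alpha_n(1)/2+o(1)$, so $\alpha_n(1)\to0$.

Now apply Lemma 6 to the curve $\gamma_n$ and the sequence $(u_m)$, with $R=1/\log2$. For each $n$ and $i$,
$$\limsup_mf_i\big(x+w_n+\alpha_n(1)e+u_m/2\big)\le f_i(x).$$
Hence $\limsup_nf_i(x+w_n+u_{m(n)}/2)\le f_i(x)$ when the $m(n)$ are large enough. The reverse inequality is (3). By (10), the new sequence eventually lies in $B_\rho$. This proves the claim.

Suppose that $x$ is not a Kadec point. Then some flat sequence $(u_m)$ is bounded away from $0$, and we may assume that it generates a spreading model $(e_j)$. By induction from the claim, for each $k$ there is a flat sequence with terms
$$\tfrac12\big(u_{m_1(n)}+\dots+u_{m_k(n)}\big),\qquad n\le m_1(n)<\dots<m_k(n).$$
By (10), $\|e_1+\dots+e_k\|\le\rho$ for all $k$. Since $(e_j)$ is unconditional, it is equivalent to the unit vector basis of $c_0$. So $X$ contains the spaces $\ell_\infty^n$ uniformly, a contradiction. □

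**Theorem 17.** *Let $X$ be separable and reflexive, and let $f:X\to\mathbb R^p$ be $C^1$. Suppose that the sets*
$$\{x\in K:f'(x)(y-x)\notin-\operatorname{int}\mathbb R^p_+\},\qquad y\in K,$$
*are weakly sequentially closed, and that one of the following holds:*

(i) *$X$ has finite cotype and $f$ is confining on $K$;*

(ii) *some nonempty open set contained in $K$ consists of noncritical Kadec points of $f$.*

*Then $X$ has an equivalent norm with property (M).*

*Conversely, suppose that $X$ has such a norm, and let $b_1,\dots,b_p\in X$. With $\Phi$ as in Lemma 12, the map with components $f_i=\Phi(\cdot-b_i)$ is confining and satisfies (W) and (ii), on $X$ and on every sufficiently large ball $B_R$.*

**Proof.** By Lemmas 5 and 16, (i) implies (ii). In the open set given by (ii), choose a point where the rank of $f'$ is largest. The rank is lower semicontinuous, so it is constant near that point. Lemmas 9, 10 and 11 give the required norm.

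For the converse, $\Phi$ exists by the proof of Theorem 13. Condition (W) follows from (9), since a finite union of weakly sequentially closed sets is weakly sequentially closed. If $\|x\|$ is large, then $f_i'(x)(-x)\le f_i(0)-f_i(x)<0$ for all $i$. So the critical points form a bounded set, on which $\max_if_i$ is bounded. Any sufficiently high level therefore satisfies Definition 2, provided that its sublevel set lies in $\operatorname{int}K$. Every point is a Kadec point by Lemma 12, so (ii) holds as well. □

**Corollary 18.** *Let $X$ be $L^q(\Omega)$, $W^{m,q}(\Omega)$ or $W_0^{m,q}(\Omega)$, with $\Omega\subset\mathbb R^N$ nonempty and open, $1<q<\infty$ and $q\ne2$. Let $f:X\to\mathbb R^p$ be $C^1$.*

1. *If $f$ is confining on $K$, then some $G_f(y)$, $y\in K$, is not weakly sequentially closed.*
2. *If $K=X$, and $\max_if_i$ is coercive and bounded on bounded sets, then the sets $G_f(y)$ cannot all be weakly closed with one of them weakly compact. That is, the topological hypotheses of Fan's lemma fail.*

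**Proof.** These spaces have finite cotype. By Theorem 13 and Corollary 14, they have no equivalent norm with (M). The first assertion follows from Theorem 17.

Every critical point belongs to every $G_f(y)$. So if one of these sets is bounded, the assumptions of the second assertion make $f$ confining on $X$, and the first assertion applies. □

## 5. Conclusions

For confining problems on a separable reflexive space, weak closedness of the KKM sets constrains the space itself. A single nonpathological scalarization with this property forces an equivalent norm with property (M). In spaces of finite cotype, so does a single problem with finitely many $C^1$ objectives. Conversely, in that setting (M) produces coercive convex functions with weakly sequentially continuous derivatives, and with them vector problems to which Fan's lemma applies directly.

The direct KKM argument is therefore available for some confining problems on Hilbert spaces, on $\ell_q$ and on reflexive Orlicz sequence spaces. It is available for none of the problems considered here on Lebesgue and Sobolev spaces of exponent $q\ne2$. Such problems may well have solutions, but existence must come from another argument, such as lower semicontinuity, a Minty formulation or Brezis pseudomonotonicity.

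We have treated only the kernel $y-x$ and feasible sets with interior points. We do not know whether finite cotype can be removed from Theorem 17(i). Nor do we know whether that theorem extends to the unions $\bigcup_\omega F(y,\omega)$ when $Y$ is infinite-dimensional.
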